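# A Sharp Threshold for Sublinear Regret in Non-Stationary Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stationary bandit, regret is meaningful because the conventional benchmark has two properties: no agent exceeds it over any stretch of time, and some agent comes within $o(T)$ of it. We give a sharp information-theoretic condition under which a non-stationary bandit admits such a benchmark. We consider bandits whose reward law is invariant under time shifts. The smallest benchmark with the first property is the reward available after unlimited free practice. It involves no latent variables and equals the conventional benchmark in every stationary bandit. Let $\mathcal I_T$ be the mutual information between all past rewards and the next $T$. In every ergodic bandit with $\liminf \mathcal I_T/\log T<1$, some agent has sublinear regret, even against an oracle that starts out knowing the entire past. No Markov, mixing, or slow-variation assumption is needed. The constant $1$ is sharp. We construct an ergodic bandit with two actions, binary rewards, and $\mathcal I_T\sim\log T$ in which every agent has linear regret against every benchmark with the first property. Gaussian bandits with a spectral density need no condition on $\mathcal I_T$.

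## 1 Introduction

Regret is the standard measure of performance in bandit learning. In a stationary bandit it is informative for two reasons. No agent outperforms the conventional benchmark over any stretch of time, and a good agent falls short of it by only $o(T)$ over $T$ timesteps [2]. Linear regret therefore exposes a poor agent.

Liu, Kuang, and Van Roy [1] showed that this reasoning fails under non-stationarity. An optimal agent can have linear dynamic regret, or negative linear weak regret, in a nearly stationary bandit. They call for a notion of regret that agrees with the conventional one and reflects the quality of an agent. They suggest comparing against an oracle that always sees all past rewards, but that oracle is also out of reach (Example 1). This leaves a basic question: does a non-stationary bandit admit *any* benchmark with the two properties above?

One might expect that it always does. Actions do not influence rewards, so an inexperienced agent should eventually do as well as an experienced one. With full feedback, this holds for every ergodic reward process [3]. With bandit feedback, past observations also tell an agent where to look next. An agent that lacks them may look in the wrong places and miss observations that it will need later.

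We find the threshold at which this disadvantage can become permanent. It is expressed in terms of the mutual information $\mathcal I_T$ between the past and the next $T$ rewards. If $\mathcal I_T\le c\log T$ for some $c<1$, an agent can catch up (Theorem 2). If $\mathcal I_T\sim\log T$, catching up can be impossible, and then no benchmark has both properties (Theorem 3).

Earlier guarantees are of two kinds. Information-theoretic analyses [4, 5, 6] apply to general bandits but compare against stronger oracles. Their bounds are linear in $T$ when relevant information arrives at a constant rate, as it does in the standard models. Other analyses study the optimal agent under structural assumptions, such as finite Markov arms [7], a finite hidden chain with positive transition probabilities [8], or mixing [9]. In dynamic programming, Renault [10] studied payoffs collected after an unscored initial phase and identified their limit with the long-run value under compactness conditions. This covers finite hidden Markov models. Our condition allows unbounded information about the past to remain relevant forever.

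Our proofs borrow two ideas. Feige, Koren, and Tennenholtz [11] compete with stateful policies by guessing a state, following the policy while it earns well, and guessing again when it does not. Our agent does the same with a guessed past. Their bound holds for adversarial rewards but is nontrivial only for guesses of $O(\log\log T)$ nats, whereas we reach $(1-\epsilon)\log T$ in ergodic bandits. Our counterexample uses oblivious transfer from intersecting codes, due to Brassard, Crépeau, and Sántha [12], in the spirit of one-time programs [13]. The quantity $\mathcal I_T$ comes from the theory of prediction [14, 15], and bounding a value by granting extra information is known as information relaxation [16].

## 2 Existing Benchmarks Are Not Attainable

We start with definitions and notation. Logarithms are natural, and $R_{i:j}=(R_i,\dots,R_j)$.

**Definition 1 (Bandit [1]).** A bandit with finite action set $\mathcal A$ is a stochastic process $\{R_t\}_{t\in\mathbb N}$ with values in $\mathbb R^{\mathcal A}$. We assume that rewards are integrable.

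A *policy* $\pi$ selects $A_t$ as a measurable function of its earlier actions and rewards and of an independent random seed. It then observes and earns $Y_t=R_{t,A_t}$. The policy may depend on the law of the bandit. We write
$$\mathrm{Value}(T)=\sup_\pi\sum_{t=1}^T\mathbb E[Y_t],\qquad \mathrm{Regret}(T;\pi)=\mathrm{Benchmark}(T)-\sum_{t=1}^T\mathbb E[Y_t].$$

Two bandits are *equivalent* if every policy has the same distribution of histories in both. By [1, Theorem 3], a bandit is *stationary* if and only if it is equivalent to one with exchangeable rewards. We study a much larger class, in which rewards may change at any speed but the rules governing change are fixed.

**Definition 2 (Time-Homogeneous Bandit).** A bandit is time-homogeneous if $\{R_{t+1}\}_{t\in\mathbb N}$ and $\{R_t\}_{t\in\mathbb N}$ have the same law. It is ergodic if, in addition, every shift-invariant event has probability $0$ or $1$.

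A time-homogeneous bandit extends to a shift-invariant process indexed by $\mathbb Z$. Its law is a mixture of ergodic laws, called its *ergodic components*. For exchangeable rewards, the components are i.i.d.

Both model families of [1] are time-homogeneous. In each, the actions are independent, and action $a$ has a mean $\theta_{t,a}$ with persistence $\gamma_a\in[0,1]$. In a *modulated Bernoulli bandit*, the mean is kept with probability $\gamma_a$ and is otherwise redrawn from its initial distribution. In an *AR(1) bandit*, the mean is a Gaussian autoregression in steady state with coefficient $\gamma_a$, and rewards add standard Gaussian noise.

We refer to three existing benchmarks.

- The *conventional* benchmark of a stationary bandit is $\mathrm{Benchmark}^{\mathrm C}(T)=T\,\mathbb E[\max_a\mu_a]$. Here $\mu$ is the mean of the de Finetti distribution of an equivalent exchangeable bandit.
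- The *dynamic* benchmark is $\mathrm{Benchmark}^{\mathrm D}(T)=\sum_{t\le T}\mathbb E[\max_a\theta_{t,a}]$. Here $\theta_t$ is the mean of a latent distribution $Q_t$, and given $\{Q_t\}$ the rewards are independent with $R_t\sim Q_t$. We take $\{(Q_t,R_t)\}$ to be shift-invariant.
- The *full-feedback* benchmark suggested in [1] is $\mathrm{Benchmark}^{\mathrm F}(T)=T\,\mathbb E[\max_a\mathbb E[R_{1,a}\mid R_{-\infty:0}]]$.

**Example 1 (A Modulated Bernoulli Bandit).** Let $\theta_{t,1}=0.8$, and let $\theta_{t,2}$ be uniform on $\{0,1\}$ with $\gamma_2=0.7$.

Here $\mathrm{Benchmark}^{\mathrm D}(T)=0.9T$ and $\mathrm{Benchmark}^{\mathrm F}(T)=0.825T$, but $\mathrm{Value}(T)=0.8T$. To see this, let $\varphi=1/3$ if the latest observation of action 2 was $1$, and let $\varphi=0$ otherwise. The posterior mean $p$ of action 2 is at most $0.85$ in the first case and at most $0.5$ in the second. In both cases, $p-0.8+p/3\le\varphi$. Thus $\varphi$ plus the cumulative reward in excess of $0.8$ per timestep is a supermartingale. An optimal agent has linear regret against both benchmarks.

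## 3 A Benchmark for Non-Stationary Bandits

### 3.1 Desired Properties of a Benchmark

We formalize the two properties of the conventional benchmark.

**Definition 3 (Valid and Attainable Benchmarks).** A benchmark is *valid* if $\mathrm{Benchmark}(T)\ge\sum_{t=n+1}^{n+T}\mathbb E[Y_t]$ for all $T$, all $n\ge0$, and all policies. It is *attainable* if $\mathrm{Regret}(T;\pi)=o(T)$ for some policy $\pi$.

Validity says that regret cannot be made negative by starting the clock late. It also provides a certificate: for any single $L$, no agent earns more than $\mathrm{Benchmark}(L)/L$ per timestep in the long run. The optimal value itself is generally not valid, even in stationary bandits.

### 3.2 Our Definition

**Definition 4 (Practice Benchmark).**
$$\mathrm{Benchmark}^{\mathrm P}(T)=\sup_{n\ge0}\ \sup_\pi\sum_{t=n+1}^{n+T}\mathbb E[Y_t].$$

This is the smallest valid benchmark. A bandit therefore admits a valid and attainable benchmark if and only if its practice benchmark is attainable. Our positive results also hold against a stronger oracle.

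**Definition 5 (Informed Benchmark).** In a time-homogeneous bandit, an *informed policy* is one that may also depend on $R_{-\infty:0}$. We let $\mathrm{Benchmark}^{\mathrm I}(T)$ be the supremum of $\sum_{t=1}^T\mathbb E[Y_t]$ over informed policies.

An informed policy is told the past of every action once and receives bandit feedback afterward. In Example 1, the supermartingale gives $\mathrm{Benchmark}^{\mathrm I}(T)\le0.8T+1/6$.

**Theorem 1 (Properties of the Practice Benchmark).**

1. *Equivalent bandits have the same practice benchmark. In every stationary bandit, $\mathrm{Benchmark}^{\mathrm P}=\mathrm{Benchmark}^{\mathrm C}$.*
2. *In every time-homogeneous bandit, $\mathrm{Benchmark}^{\mathrm I}$ is subadditive in $T$, and*
$$\mathrm{Value}\le\mathrm{Benchmark}^{\mathrm P}\le\mathrm{Benchmark}^{\mathrm I}\le\mathrm{Benchmark}^{\mathrm F}\le\mathrm{Benchmark}^{\mathrm D}.$$
3. *Consider a sequence of modulated Bernoulli bandits, or of AR(1) bandits, in which the law of $\theta_1$ is fixed and each $\gamma_a$ tends to $0$ or to $1$. Then $\mathrm{Benchmark}^{\mathrm P}(T)$ converges to the conventional benchmark of the limiting stationary bandit.*

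Part 3 covers the sequences along which dynamic regret and weak regret are shown to be inconsistent in [1, Theorem 1].

**Remark 1.** No valid benchmark is consistent along *every* sequence that converges in distribution. Take two actions, draw $k$ reward vectors of independent fair bits, and repeat them forever. As $k\to\infty$, these bandits converge to an i.i.d. bandit with conventional benchmark $T/2$. Each has practice benchmark $3T/4$.

## 4 A Threshold for Sublinear Regret

This section presents our main results, which are stated in terms of the following quantity.

**Definition 6 (Memory).** The memory of a time-homogeneous bandit at horizon $T$ is $\mathcal I_T=\mathbb I(R_{-\infty:0};R_{1:T})$.

Memory counts the information that crosses a single point in time. The predictive information of [1, 4] instead adds up new information over all timesteps. In Example 1, memory is bounded while predictive information grows linearly.

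### 4.1 Below the Threshold

**Theorem 2 (Sublinear Regret Below the Threshold).** *Suppose that almost every ergodic component of a time-homogeneous bandit satisfies*
$$\liminf_{T\to\infty}\frac{\mathcal I_T}{\log T}<1.$$
*Then there is a policy $\pi$ with $0\le\mathrm{Regret}^{\mathrm P}(T;\pi)\le\mathrm{Regret}^{\mathrm I}(T;\pi)=o(T)$.*

The components of an exchangeable bandit have zero memory, so the theorem contains the attainability of the conventional benchmark. It also shows that the bounds $\mathrm{Benchmark}^{\mathrm I}(L)/L$ converge to the optimal long-run reward. The benchmark suggested in [1] is the case $L=1$.

The agent in the proof samples a fictitious past and imitates an informed policy until its earnings fall behind. We show that the informed policy can be chosen to earn so steadily that each failed imitation costs only a constant. At a constant fraction of starting times, an imitation survives for $T$ timesteps with probability of order at least $T^{-c}$, where $c<1$. The expected gain is then of order $T^{1-c}$, which outweighs the cost.

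### 4.2 At the Threshold

The next theorem shows that no other agent improves on this condition.

**Theorem 3 (Linear Regret at the Threshold).** *There exist $\kappa>0$ and an ergodic bandit with two actions, rewards in $\{0,1\}$, and*
$$\mathcal I_T\le\log T+O(\sqrt{\log T}),$$
*such that $\mathrm{Regret}(T;\pi)\ge\kappa T$ for all sufficiently large $T$, all policies $\pi$, and all valid benchmarks.*

By Theorem 2, this bandit has $\mathcal I_T/\log T\to1$. The strict inequality in Theorem 2 therefore cannot be relaxed.

The bandit repeatedly asks for a prefix of a hidden key, and long prefixes are requested rarely. A correct answer earns a prize and reveals the bits that replace the prefix. After an incorrect answer, the agent is likely to lose what it knew, unless it bought a token beforehand. A practicing agent buys tokens at no cost and accumulates a prefix of any length. An agent that is scored throughout must keep paying for tokens or keep losing the key.

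## 5 Examples of Bandits with Sublinear Regret

**Standard models.** Theorem 2 applies to the usual models at every rate of change. Call a bandit *finite-state* if there is a finite Markov chain $\{S_t\}$ in steady state such that the law of $(S_t,R_t)$, given everything earlier, is a fixed function of $S_{t-1}$.

**Corollary 1 (Standard Models).** *The practice and informed benchmarks are attainable in all modulated Bernoulli, AR(1), and finite-state bandits.*

**Gaussian models.** The threshold is sharp over all bandits, but it is not necessary in each one. Call a bandit *Gaussian* if $R_t$ is the sum of a shift-invariant Gaussian vector process and independent standard Gaussian noise. Actions may be dependent, and long-range dependence is allowed. A spectral density is an integrable matrix function $F$ with $\mathrm{Cov}(R_{t+k},R_t)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ik\lambda}F(\lambda)\,d\lambda$.

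**Theorem 4 (No Threshold in Gaussian Bandits).** *The practice and informed benchmarks are attainable in every Gaussian bandit with a spectral density $F$. If $F\preceq\Lambda I$, then for all $T$,*
$$\mathrm{Benchmark}^{\mathrm I}(T)-\mathrm{Value}(T)\le2\sqrt{\Lambda T\,\mathcal I_T}.$$

## 6 Conclusion

The practice benchmark extends the conventional benchmark without reference to latent reward distributions. It is attainable when memory grows more slowly than $\log T$ by a constant factor. At $\log T$, a bandit may have no valid and attainable benchmark, although actions never affect rewards. Theorem 2 gives no rate of convergence, and its agent is not computationally efficient. We leave both matters open.

## References

[1] Y. Liu, X. Kuang, and B. Van Roy. A definition of non-stationary bandits. arXiv preprint, 2023.

[2] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

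[3] P. Algoet. The strong law of large numbers for sequential decisions under uncertainty. *IEEE Transactions on Information Theory*, 1994.

[4] Y. Liu, X. Kuang, and B. Van Roy. Non-stationary bandit learning via predictive sampling. arXiv:2205.01970.

[5] S. Min and D. Russo. An information-theoretic analysis of nonstationary bandit learning. arXiv:2302.04452.

[6] Y. Song, A. Russo, and A. Pacchiano. Future information-directed sampling for Bayesian nonstationary bandits. arXiv:2609.33981.

[7] R. Ortner, D. Ryabko, P. Auer, and R. Munos. Regret bounds for restless Markov bandits. *Theoretical Computer Science*, 2014.

[8] X. Zhou, Y. Xiong, N. Chen, and X. Gao. Regime switching bandits. arXiv:2001.09390.

[9] S. Grünewälder and A. Khaleghi. Approximations of the restless bandit problem. *Journal of Machine Learning Research*, 2019.

[10] J. Renault. Uniform value in dynamic programming. *Journal of the European Mathematical Society*, 2011.

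[11] U. Feige, T. Koren, and M. Tennenholtz. Chasing ghosts: Competing with stateful policies. arXiv:1407.7635.

[12] G. Brassard, C. Crépeau, and M. Sántha. Oblivious transfers and intersecting codes. *IEEE Transactions on Information Theory*, 1996.

[13] S. Goldwasser, Y. T. Kalai, and G. Rothblum. One-time programs. *CRYPTO*, 2008.

[14] W. Bialek, I. Nemenman, and N. Tishby. Predictability, complexity, and learning. *Neural Computation*, 2001.

[15] V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. *STOC*, 2018.

[16] D. Brown, J. Smith, and P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 2010.

[17] K. Petersen. *Ergodic Theory*. Cambridge University Press, 1983.

## A Organization of the Appendix

- Section B proves Theorem 1.
- Section C proves Theorem 2 and Corollary 1.
- Section D proves Theorem 3.
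- Section E proves Theorem 4.

## B Proof of Theorem 1

**Part 1.** The practice benchmark depends only on distributions of histories, so it is invariant under equivalence. We may therefore take a stationary bandit to be exchangeable.

Given the de Finetti distribution, $R_t$ is independent of $A_t$. Hence $\mathbb E[Y_t]\le\mathbb E[\max_a\mu_a]$. Conversely, let an agent try each action $k$ times and then repeat the one with the best empirical mean $\hat\mu_a$. At each later timestep it earns at least $\mathbb E[\max_a\mu_a]-2\mathbb E[\max_a|\hat\mu_a-\mu_a|]$. The last term vanishes as $k\to\infty$.

**Part 2.** We use the following *shift argument*. The history of an informed policy up to time $s$ is a function of its seed and $R_{-\infty:s}$. Its continuation after time $s$ is therefore an informed policy for the shifted bandit, which has the same law as the original.

This gives $\mathrm{Benchmark}^{\mathrm P}\le\mathrm{Benchmark}^{\mathrm I}$ and the subadditivity of $\mathrm{Benchmark}^{\mathrm I}$. In particular, $\mathrm{Benchmark}^{\mathrm I}(T)\le T\,\mathrm{Benchmark}^{\mathrm I}(1)=\mathrm{Benchmark}^{\mathrm F}(T)$. The first inequality of the chain is the case $n=0$ of Definition 4.

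For the last inequality, note that $\mathbb E[R_{n+1}\mid R_{1:n}]=\mathbb E[\theta_{n+1}\mid R_{1:n}]$. By Jensen's inequality and shift invariance,
$$\mathbb E\big[\max_a\mathbb E[R_{1,a}\mid R_{1-n:0}]\big]\le\mathbb E[\max_a\theta_{1,a}].$$
Now let $n\to\infty$.

**Part 3.** In both families, conditioning on all earlier means and rewards gives
$$\mathbb E[Y_t]\le\mathbb E\Big[\max_a\big(\gamma_a\theta_{1,a}+(1-\gamma_a)\mathbb E[\theta_{1,a}]\big)\Big].$$
The right side is continuous in $\gamma$ and equals $\mathrm{Benchmark}^{\mathrm C}(1)$ when $\gamma\in\{0,1\}^{\mathcal A}$. This bounds the limit superior.

The law of $R_{1:n+T}$ is continuous in $\gamma$ in total variation, and the law of each $R_t$ does not depend on $\gamma$. The expected rewards of any fixed policy therefore converge. Together with Part 1, this bounds the limit inferior. ∎

## C Proof of Theorem 2

An agent can restart at any time, so $\mathrm{Value}$ is superadditive. With Theorem 1, the limits
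$$v=\lim_{T}\frac{\mathrm{Value}(T)}T=\sup_T\frac{\mathrm{Value}(T)}T,\qquad u=\lim_{T}\frac{\mathrm{Benchmark}^{\mathrm I}(T)}T$$
exist, and $v\le u$. It suffices to prove that $u=v$. Indeed, divide time into blocks of lengths $1,2,3,\dots$ and restart in each block with a policy that is within $1$ of optimal. This single policy earns $vT-o(T)$.

Clipping payoffs to $[-C,C]$, while leaving observations intact, changes $u$ and $v$ by at most $\mathbb E[\max_a(|R_{1,a}|-C)^+]$. This tends to zero as $C\to\infty$. After rescaling, we may thus assume that the payoff is $Y_t=f(R_{t,A_t})\in[0,1]$ for a fixed function $f$. Write $S_t=Y_1+\dots+Y_t$.

We first establish two lemmas about informed policies.

**Lemma 1 (Upper Tail).** *In an ergodic bandit, $\mathbb E[(S_n/n-u)^+]\to0$ uniformly over informed policies.*

*Proof.* Fix $\ell$. Let $h(R_{-\infty:0})$ be the essential supremum of $\mathbb E[S_\ell\mid R_{-\infty:0}]$ over informed policies. An informed policy can choose between two others after seeing the past, so this family is closed under pairwise maxima. Hence $\mathbb E[h]=\mathrm{Benchmark}^{\mathrm I}(\ell)$.

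Fix an informed policy and its seed. Set $h_s=h(R_{-\infty:s})$ and
$$\eta_s=S_{s+\ell}-S_s-\mathbb E[S_{s+\ell}-S_s\mid R_{-\infty:s}].$$
By the shift argument, $S_{s+\ell}-S_s\le h_s+\eta_s$. Each timestep from $\ell$ to $n$ lies in $\ell$ of the windows $(s,s+\ell]$ with $0\le s<n$. Therefore
$$\frac{S_n}n\le\frac\ell n+\frac1{n\ell}\sum_{s=0}^{n-1}h_s+\frac1{n\ell}\sum_{s=0}^{n-1}\eta_s.$$
We have $|\eta_s|\le\ell$, and $\eta_s$ and $\eta_{s'}$ are orthogonal when $|s-s'|\ge\ell$. The last term thus has second moment at most $2\ell/n$. The middle term does not depend on the policy, and by the ergodic theorem it converges in $L^1$ to $\mathrm{Benchmark}^{\mathrm I}(\ell)/\ell$. Let $n\to\infty$ and then $\ell\to\infty$. ∎

**Lemma 2 (Steady Earnings).** *In an ergodic bandit, for all $\epsilon,\delta>0$ there is $M>0$ with the following property. For every $T$, some deterministic informed policy satisfies, with probability at least $1-\delta$,*
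$$S_t>(u-\epsilon)t-M\quad\text{for all }t\le T.\tag{1}$$

*Proof.* For each $N$, take an informed policy with $\mathbb E[S_N]\ge\mathrm{Benchmark}^{\mathrm I}(N)-1$. Let $J$ be independent and uniform on $\{0,\dots,N-1\}$, and let $P_N$ be the law of $(Y_{J+t})_{t\ge1}$. By the shift argument, $P_N$ is the payoff law of an informed policy.

Let $P$ be a weak limit point of $P_N$ on the compact space $[0,1]^{\mathbb N}$. Then $P$ is shift-invariant and its coordinates have mean $u$. By the ergodic theorem, $S_n/n$ converges $P$-almost surely to a limit with mean $u$. By Lemma 1 and weak convergence, $\mathbb E_P[(S_n/n-u)^+]\to0$. The limit is therefore at most $u$, and so it equals $u$ almost surely.

It follows that for some $M>0$, the inequality in (1) holds for all $t\in\mathbb N$ with $P$-probability greater than $1-\delta$. For each $T$, the event (1) is open. By the portmanteau theorem, it has probability greater than $1-\delta$ under some $P_N$. Fixing a suitable seed makes that policy deterministic. ∎

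We are now ready to prove the theorem. Steps 1–4 treat an ergodic bandit.

Choose $0<c<c'<1$ such that $\mathcal I_T\le c\log T$ for infinitely many $T$, and set $\delta=(1-c/c')/4$. Fix $\epsilon>0$, and take $M$ from Lemma 2. We will show that $u-v\le4\epsilon/\delta$.

**Step 1: A base policy.** Choose $\ell$ and a deterministic policy, not informed, with $\mathbb E[S_\ell]\ge(v-\epsilon)\ell$. Let $\ell\beta_s$ be its payoff when it is started afresh on $R_{s+1:s+\ell}$. The *base policy* waits for a uniformly random number of timesteps in $\{0,\dots,\ell-1\}$ and then runs this policy repeatedly. Given all rewards, its expected payoff over an interval $(x,y]$, when started at $x$, is at least
$$\sum_{s=x}^{y-1}\beta_s-\ell.\tag{2}$$

Let $\Delta_W=\max_{0\le x\le W}\sum_{s=x}^{W-1}(v-\epsilon-\beta_s)$. By the ergodic theorem and bounded convergence, $\mathbb E[\Delta_W]=o(W)$. Fix $W$ with
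$$M+1+\ell+\mathbb E[\Delta_W]\le\epsilon W.\tag{3}$$
Then fix $T$ with $\mathcal I_T\le c\log T$, $\ c'\log T\ge1/\delta$, and $\delta T^{1-c'}\ge W$. Let $\pi^*$ be the policy of Lemma 2 for this $T$.

**Step 2: Guessing the past.** Let $\nu$ be the law of $R_{-\infty:0}$. Let $E$ be the set of pairs $(z,r)$ for which $\pi^*$, given the past $z$ and run on the rewards $r$, satisfies (1). Define
$$p(r)=\int\mathbf 1_E(z,r)\,\nu(dz).$$

Since $\mathcal I_T<\infty$, the joint law of $(R_{-\infty:0},R_{1:T})$ has a density $\varrho$ with respect to the product of its marginals. Under the joint law, $\mathbb E[\log\varrho]=\mathcal I_T$ and $\mathbb E[(\log\varrho)^-]\le1$. By Markov's inequality,
$$\mathbb P(\varrho>T^{c'})\le\frac{c\log T+1}{c'\log T}\le1-3\delta.$$
Since $\mathbb P(E)\ge1-\delta$, the event $E'=E\cap\{\varrho\le T^{c'}\}$ has probability at least $2\delta$.

Let $g(r)=\int\mathbf 1_{E'}(z,r)\varrho(z,r)\,\nu(dz)$. Then $g\le1$ almost surely and $\mathbb E[g(R_{1:T})]\ge2\delta$, so $g(R_{1:T})\ge\delta$ with probability at least $\delta$. Also, $g\le T^{c'}p$. Hence
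$$\mathbb P\big(p(R_{1:T})\ge W/T\big)\ge\delta.\tag{4}$$

**Step 3: The agent.** At each time $jW$ at which no trial is in progress, the agent starts a *trial*. It draws an independent $z\sim\nu$ and runs $\pi^*$ with $z$ as the past. The trial ends when the inequality in (1) first fails or after $T$ timesteps. The agent then runs the base policy until the next multiple of $W$.

Let $N$ be the number of timesteps in $(0,nW]$ spent in trials. Call $j\ge0$ *good* if $jW+T\le nW$ and $p(R_{jW+1:jW+T})\ge W/T$. By (4), the expected number of good indices is at least $\delta(n-T/W)$. Let $G_1$ count the good indices at which a trial starts, and let $G_2$ count the others.

Condition on all rewards and on the agent's earlier randomness. A trial started at a good index then lasts $T$ timesteps with probability at least $W/T$. Hence $\mathbb E[N]\ge W\,\mathbb E[G_1]$. If a trial is still in progress at time $jW$, it occupied all of $((j-1)W,jW]$. Hence $N\ge WG_2$. Together, these give
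$$\mathbb E[N]\ge\frac\delta2(nW-T).\tag{5}$$

**Step 4: Accounting.** A trial that has run for $t$ timesteps has earned at least $(u-\epsilon)t-M-1$, because the inequality in (1) held one timestep earlier. Each interval $(jW,(j+1)W]$ contains the start of at most one trial, and the base policy occupies a final segment of it. By (2) and (3),
$$\mathrm{Value}(nW)\ge(u-\epsilon)\mathbb E[N]+(v-\epsilon)(nW-\mathbb E[N])-\epsilon nW.$$
Divide by $nW$, apply (5), and let $n\to\infty$. This gives $v\ge v-2\epsilon+\delta(u-v)/2$. Since $\delta$ does not depend on $\epsilon$, we conclude that $u=v$.

**Step 5: Removing ergodicity.** Let $\omega$ denote the ergodic component. We have shown that its limits satisfy $u_\omega=v_\omega$ almost surely.

Enumerate the deterministic finite-horizon policies that depend on each observed reward only through a finite partition of $\mathbb R$ with dyadic endpoints. Let $m_i(\omega)$ be the expected payoff per timestep of the $i$th one in component $\omega$. Under any law, a measurable decision rule can be approximated in probability by such rules. Hence $v_\omega=\sup_im_i(\omega)$, which is measurable. Applying the reverse Fatou lemma to nearly optimal informed policies gives $u\le\mathbb E[v_\omega]$.

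An agent can estimate $m_i(\omega)$ by running the corresponding base policy afresh on each of $n$ consecutive intervals of length $n$. Given all rewards, these runs are independent, and each has mean within $2\ell$ of the sum in (2), where $\ell$ is the horizon of policy $i$. By the ergodic theorem, the average payoff converges to $m_i(\omega)$ in $L^1$.

Let the agent estimate $m_1,\dots,m_k$ in turn and then follow the base policy with the best estimate forever. If that policy has index $\hat\imath$, the ergodic theorem shows that the expected long-run payoff is $\mathbb E[m_{\hat\imath}(\omega)]$. Letting $n\to\infty$ gives $v\ge\mathbb E[\max_{i\le k}m_i(\omega)]$. Letting $k\to\infty$ gives $v\ge\mathbb E[v_\omega]\ge u$. ∎

**Proof of Corollary 1.** A finite-state bandit is ergodic once we condition on the recurrent class of its chain. Its memory is then at most the logarithm of the number of states.

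In the other two families, condition on the means of the actions with $\gamma_a=1$. The actions are then independent mixing processes, so the bandit is ergodic and its memory is a sum over actions. Actions with $\gamma_a=1$ contribute zero. Any other AR(1) action contributes at most $\mathbb I(\theta_{0,a};\theta_{1,a})\le-\frac12\log(1-\gamma_a^2)$. For any other modulated Bernoulli action, the time of the next redraw and the rewards from then on are independent of the past. The binary rewards before that time contribute at most $(\log2)/(1-\gamma_a)$. Memory is bounded in every case, so Theorem 2 applies. ∎

## D Proof of Theorem 3

Let $\mathcal A=\{0,1\}$. A *fresh* bit is fair and independent of everything generated before it. To *announce* a bit $x$ is to use one timestep with reward vector $(x,x)$.

### D.1 Transfers

A *transfer* with finite coordinate set $\mathcal C$ uses one timestep for each nonempty $e\subseteq\mathcal C$ with $|e|\le2$. That timestep has a reward vector $(Z_e^0,Z_e^1)$ of fresh bits. The transfer defines two *pads* $P^0,P^1\in\{0,1\}^{\mathcal C}$ by
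$$P^a(r)=\bigoplus_{e\ni r}Z_e^a.$$
An agent that plays $a$ throughout learns $P^a$. The next lemma, an instance of the method of [12], shows that no agent learns about both pads.

**Lemma 3 (One Pad Stays Hidden).** *The agent's actions in a transfer determine a bit $g$, called its guess, such that $P^{1-g}$ is uniform given the agent's history at the end of the transfer and $P^g$.*

*Proof.* For nonempty $x\subseteq\mathcal C$, the parity $\bigoplus_{r\in x}P^a(r)$ is the sum modulo 2 of $Z_e^a$ over $O_x=\{e:|e\cap x|\text{ is odd}\}$. Any two sets $O_x$ and $O_y$ intersect. If $x\cap y\ne\emptyset$, take a singleton in the intersection. Otherwise, take a pair with one element from each.

Set $g=0$ if the agent played $0$ throughout some $O_x$, and set $g=1$ otherwise. In either case, every nontrivial parity of $P^{1-g}$ involves an unobserved bit. Given the history, the unobserved bits are independent and fair. Every such parity is therefore unbiased, even given all the bits $Z^g_e$. Hence $P^{1-g}$ is uniform. ∎

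### D.2 The Bandit

For $k\ge0$, let
$$\Phi_k=2^{k(k+1)/2},\qquad D_k=\frac{k(k+1)}2+5k.$$
The *key* is an infinite bit string divided into blocks. Block $k\ge1$ has $k+5$ bits, so the first $k$ blocks have $D_k$ bits. Time is divided into rounds $i\in\mathbb Z$, which have independent *levels* with $\mathbb P(L_i>k)=1/\Phi_k$. A round with level $m$ and current key $X$ has five stages.

1. **Token.** One timestep has reward vector $(1,\tau)$, where $\tau$ is fresh. The *password* of the round is $(w_0,\dots,w_{D_m})=(\tau,X_1,\dots,X_{D_m})$.
2. **Level.** The level $m$ is announced in unary.
3. **Transfers.** For each $j=0,\dots,D_m$, a transfer with coordinates $\{-D_m,\dots,D_m\}$ produces pads $P_j^0$ and $P_j^1$.
4. **Ciphertexts.** Fresh bits $X'_0,\dots,X'_{D_m}$ are drawn. The *main* ciphertexts
$$X'_r\oplus\bigoplus_{j=1}^{D_m}P_j^{w_j}(r),\qquad0\le r\le D_m,$$
and the *spare* ciphertexts
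$$X'_r\oplus\bigoplus_{j=0}^{D_k}P_j^{w_j}(-r),\qquad1\le k\le m,\quad D_{k-1}<r\le D_k,$$
are announced. Then the password is announced.
5. **Prize.** In one timestep, action $X'_0$ pays $1$ and the other action pays $0$. The first $m$ blocks of the key are then replaced by $X'_1,\dots,X'_{D_m}$.

We insert an announcement of $0$ after each of these timesteps, and we begin each round by announcing $1,1,0$. Two consecutive rewards of $1$ then occur only at the start of a round, so an agent can recognize rounds.

Let $\omega_i$ consist of the level and fresh bits of round $i$. These inputs are i.i.d. Block $k$ of the key was written by the latest earlier round of level at least $k$, so the rewards of round $i$ are a fixed function of $(\omega_i,\omega_{i-1},\dots)$. A round of level $m$ has length $O(m^6)$, so the mean length $\bar\ell$ is finite.

Finally, we bias the law of round $0$ by its length and place time $0$ uniformly within it. This is the tower construction over an i.i.d. shift, and the resulting process is shift-invariant and ergodic [17].

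### D.3 Memory

Let $\Xi$ consist of $\omega_0$ and the position of time $0$ in round $0$. It has finite entropy. Let $L^*=\max(L_0,\dots,L_T)$. The rewards $R_{1:T}$ are determined by $\Xi$, $\omega_{1:T}$, and the first $D_{L^*}$ bits of the key at the start of round $0$. Since $\omega_{1:T}$ is independent of $R_{-\infty:0}$,
$$\mathcal I_T\le\mathbb H(\Xi)+\mathbb E[D_{L^*}]\log2.$$

Let $m$ be the least integer with $\Phi_m\ge T$. Then $m=O(\sqrt{\log T})$ and $D_m\le\log_2T+6m$. By a union bound,
$$\mathbb E[D_{L^*}]\le\mathbb E[D_{L_0}]+D_m+\sum_{j>m}(j+5)\frac T{\Phi_{j-1}}\le\log_2T+O(\sqrt{\log T}).$$
This proves the bound on $\mathcal I_T$.

### D.4 The Practice Benchmark

A *miss* is a reward of $0$ at a token or prize timestep. Every policy earns $1/2$ in expectation at a transfer timestep, and all policies earn the same at announcements. By time-homogeneity, there is therefore a constant $\rho$ such that, for every policy and every $t$,
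$$\mathbb E[Y_t]=\rho-\mathbb P(\text{miss at time }t).\tag{6}$$
We claim that $\mathrm{Benchmark}^{\mathrm P}(T)=\rho T$. The upper bound follows from (6).

For the lower bound, consider an agent that first waits for the start of a round. It keeps track of a known prefix of the key, initially empty. In each round it observes the token by playing action $1$. In transfer $j$, it reads $P_j^{w_j}$ if it knows $w_j$, and it reads $P_j^0$ otherwise. The announced password tells it which ciphertexts it can decode.

Suppose that this agent knows $k$ blocks. The spare ciphertexts ensure that it still knows at least $k$ blocks after the round. With positive probability, the round has level $k+1$ and block $k+1$ is all zeros, in which case the agent gains a block. That block is redrawn in every such round, so the known prefix grows without bound almost surely.

Now let the agent play action $0$ at token timesteps after time $n$. It has no miss in $(n,n+T]$ if the following two events occur, because it can then decode every main ciphertext that it needs.

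- It knows at least $k$ blocks at the start of the round containing time $n+1$.
- All rounds meeting $(n,n+T]$ have level at most $k$.

For fixed $k$, the probability of the first event tends to one as $n\to\infty$. The probability of the second does not depend on $n$ and tends to one as $k\to\infty$. This proves the claim. By (6), $\mathrm{Regret}^{\mathrm P}(T;\pi)$ is the expected number of misses up to time $T$.

### D.5 Every Agent Misses at a Constant Rate

Fix a policy and its seed. For $i\ge1$, we define an integer $K_i$ and a $\sigma$-field $\mathcal G_i$. The latter consists of the agent's history before round $i$ and some additional disclosures. We maintain the following invariant:

> $K_i$ and the first $K_i$ blocks of the key are $\mathcal G_i$-measurable. Given $\mathcal G_i$, the remaining bits of the key are independent and fair.

We start by disclosing $\Xi$ and the password of round $0$, and we set $K_1=L_0$. After round $i$, we disclose the first $K_{i+1}$ blocks of the new key, where $K_{i+1}$ is defined as follows.

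Suppose that round $i$ has level $m$. If $m\le K_i$, set $K_{i+1}=K_i$. The round involves no undisclosed bit of the key, so the invariant persists.

If $m>K_i$, let $g_0,\dots,g_{D_m}$ be the agent's guesses from Lemma 3. Set $K_{i+1}=m$ if $g_j=w_j$ for all $1\le j\le D_m$. Otherwise, let $K_{i+1}$ be the largest $k$ such that $g_j=w_j$ for all $0\le j\le D_k$, or $0$ if there is none. This value is determined by the history, since the password is announced.

To check the invariant in this case, note first that the round does not involve blocks beyond $m$. Suppose that $K_{i+1}<m$. Condition on $\mathcal G_i$, the history through stage 3, the password, and all pads $P_j^{g_j}$. The transfers use disjoint fresh bits, so by Lemma 3 the pads $P_j^{1-g_j}$ are jointly uniform. Consider the main ciphertexts and the spare ciphertexts of blocks beyond $K_{i+1}$. Each contains a coordinate of one of these hidden pads, and that coordinate is used nowhere else. These ciphertexts are therefore uniform and independent of $X'$. The other spare ciphertexts involve only the pads $P_j^{g_j}$ and the first $K_{i+1}$ new blocks. This proves the invariant. It also shows that, when $K_{i+1}<m$, the agent misses the prize with conditional probability $1/2$.

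We now bound the drift of $\Phi_{K_i}$. Condition on $\mathcal G_i$, and write $k=K_i$. Stages 1–3 do not involve the key, so the level, token, and guesses are independent of its undisclosed bits. Reaching $K_{i+1}=j>k$ requires a level of at least $j$ and correct guesses on blocks $k+1,\dots,j$. Hence
$$\mathbb E\big[(\Phi_{K_{i+1}}-\Phi_k)^+\mid\mathcal G_i\big]\le\sum_{j>k}\frac{\Phi_j}{\Phi_{j-1}}2^{-(D_j-D_k)}=2^{-5}\sum_{j>k}2^{-(D_{j-1}-D_k)}\le\frac1{16}.$$

Call round $i$ *exposed* if $k\ge1$ and the agent plays action $0$ at the token timestep. This event is $\mathcal G_i$-measurable. In an exposed round, $\tau$ is independent of the level and the guesses. The level exceeds $k$ with probability $1/\Phi_k$. Given that it does, $g_0\ne\tau$ with probability $1/2$, and independently block $k+1$ is guessed incorrectly with probability at least $63/64$. If all three events occur, then $K_{i+1}=0$, and the potential falls by $\Phi_k-1\ge\Phi_k/2$. The expected fall is at least $63/256\ge3/16$. Therefore
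$$\mathbb E\big[\Phi_{K_{i+1}}-\Phi_{K_i}\mid\mathcal G_i\big]\le\frac1{16}-\frac3{16}\,\mathbf 1\{\text{round }i\text{ is exposed}\}.$$
Summing over $i$, the expected number of exposed rounds among rounds $1,\dots,N$, given $\mathcal G_1$, is at most $N/3+16\Phi_{K_1}/3$.

A round that is not exposed is of one of two kinds. If the agent plays action $1$ at the token timestep, it misses there with probability $1/2$. If $K_i=0$, it guesses the first block incorrectly with probability $63/64$ and then misses the prize with probability $1/2$. Either way, a miss has probability at least $3/8$. The expected number of misses in rounds $1,\dots,N$ is thus at least
$$\mathbb E\big[(N/4-2\Phi_{L_0})^+\big]=N/4-o(N),$$
by dominated convergence.

Take $N=\lfloor T/(2\bar\ell)\rfloor$. By the law of large numbers, these rounds end by time $T$ with probability tending to one, and they contain at most $2N$ misses. Hence, uniformly over policies,
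$$\mathrm{Regret}^{\mathrm P}(T;\pi)\ge\frac T{8\bar\ell}-o(T).$$
Every valid benchmark is at least the practice benchmark, so the theorem holds with $\kappa=1/(9\bar\ell)$. ∎

## E Proof of Theorem 4

Fix $T$. Let $X=R_{1:T}-\mathbb E[R_{1:T}]$ and $\mu=\mathbb E[X\mid R_{-\infty:0}]$. Let $\Sigma$ and $\tilde\Sigma$ be the covariance matrices of $X$ and $X-\mu$. The noise makes both at least $I$, and $2\mathcal I_T=\log\det\Sigma-\log\det\tilde\Sigma$. We show that, for every $\Lambda>0$,
$$\mathrm{Benchmark}^{\mathrm I}(T)-\mathrm{Value}(T)\le\sqrt{T\big(4\Lambda\mathcal I_T+5\operatorname{tr}(\Sigma-\Lambda I)^+\big)}.\tag{7}$$

**Innovations.** Fix an action sequence $a_{1:T}$. Apply the Gram–Schmidt procedure in $L^2$ to the variables $X_{s,a_s}$, obtaining orthonormal variables $e_s$ and residual norms $\sigma_s$. Apply it to $X_{s,a_s}-\mu_{s,a_s}$, obtaining $\tilde e_s$ and $\tilde\sigma_s$. All of these depend only on $a_{1:s}$.

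The variable $\tilde e_s$ is orthogonal to $\mu$ and to $X_{r,a_r}$ for $r<s$. Hence $\langle e_s,\tilde e_s\rangle=\tilde\sigma_s/\sigma_s$. With $d_s=\tilde e_s-e_s$,
$$\sum_s\|d_s\|^2=2\sum_s\Big(1-\frac{\tilde\sigma_s}{\sigma_s}\Big)\le2\sum_s\log\frac{\sigma_s}{\tilde\sigma_s}=2\,\mathbb I\big(R_{-\infty:0};(R_{s,a_s})_{s\le T}\big)\le2\mathcal I_T.\tag{8}$$

**The agent.** Fix an informed policy. The agent draws an independent copy of the past, with corresponding conditional mean $\mu'$, and gives it to this policy. It plays the policy's actions. From its own observations, it computes the realized value $\xi_s$ of $e_s$ for the actions $A_{1:s}$. Given everything the agent knew when it chose $A_s$, this value is standard Gaussian. The agent reports to the policy the reward
$$\tilde Y_t=\bar R_{A_t}+\mu'_{t,A_t}+\sum_{s\le t}\langle X_{t,A_t},\tilde e_s\rangle\,\xi_s.$$
Here $\bar R_a=\mathbb E[R_{1,a}]$, and inner products are computed for fixed actions and then evaluated at the realized ones.

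A real informed policy's rewards obey the same recursion, driven by its own standard Gaussian innovations. Hence $\sum_t\mathbb E[\tilde Y_t]$ is the expected reward of the informed policy. Moreover, $\tilde Y_t-Y_t=G_{t,A_t}$, where
$$G_{t,b}=\mu'_{t,b}+\sum_{s\le t}\langle X_{t,b},d_s\rangle\,\xi_s.$$
For fixed $b$, the coefficient of $\xi_s$ is known before $\xi_s$ is observed. The terms are therefore orthogonal, and
$$\sum_t\mathbb E[(\tilde Y_t-Y_t)^2]\le\sum_{t,b}\mathbb E[G_{t,b}^2]\le\operatorname{tr}(\Sigma-\tilde\Sigma)+\max_{a_{1:T}}\sum_{s,t,b}\langle X_{t,b},d_s\rangle^2.\tag{9}$$

**Trace bounds.** If $B\succeq0$ and $0\preceq C\preceq kI$, then
$$\operatorname{tr}(BC)\le\Lambda\operatorname{tr}C+k\operatorname{tr}(B-\Lambda I)^+.$$
Both terms on the right of (9) have this form.

For the first, take $B=\Sigma$ and $C=I-\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2}$. Then $k=1$ and $\operatorname{tr}C\le-\log\det(I-C)=2\mathcal I_T$.

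For the second, take $B=\sum_{t,b}X_{t,b}\otimes X_{t,b}$ and $C=\sum_sd_s\otimes d_s$, as operators on $L^2$. The nonzero eigenvalues of $B$ are those of $\Sigma$. Bessel's inequality gives $k=4$, and (8) gives $\operatorname{tr}C\le2\mathcal I_T$.

Adding these bounds and applying the Cauchy–Schwarz inequality proves (7).

**Conclusion.** Since $F\preceq\Lambda I+(F-\Lambda I)^+$, monotonicity of eigenvalues gives
$$\operatorname{tr}(\Sigma-\Lambda I)^+\le\frac T{2\pi}\int_{-\pi}^\pi\operatorname{tr}(F(\lambda)-\Lambda I)^+\,d\lambda.$$
The integral vanishes if $F\preceq\Lambda I$, which proves the stated bound. For general $F$, it tends to zero as $\Lambda\to\infty$. Also,
$$2\mathcal I_T=\sum_{t=1}^T\log\frac{\det\mathrm{Cov}(R_t\mid R_{1:t-1})}{\det\mathrm{Cov}(R_t\mid R_{-\infty:t-1})}=o(T),$$
because the covariance in the numerator converges to the one in the denominator, which is constant and at least $I$. Letting $T\to\infty$ and then $\Lambda\to\infty$ in (7) gives $\mathrm{Benchmark}^{\mathrm I}(T)-\mathrm{Value}(T)=o(T)$. Attainability follows as at the start of Section C. ∎
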